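# Distinguishability cost and sequential transformation rates of finite-dimensional quantum channel boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Wilde proved that the amortized channel relative entropy is the optimal rate for converting a pair of quantum channels sequentially into standard units of asymmetric distinguishability. This paper determines the optimal rate for a general target pair, in finite dimensions. The main step is a formula for the asymptotic distinguishability cost, which Gour recently showed can exceed the amortized channel relative entropy. For every pair of channels and every error in $(0,1)$, we prove that the parallel and sequential costs per use both converge to an *extended* amortized relative entropy. In this expression, the second channel may be replaced by any extension to a larger input space that does not increase the rank of its complementary channel. We combine the formula with the recently proved strong converse for channel discrimination. In the time ordering adopted by Wang and Wilde, the optimal and strong converse sequential transformation rates then both equal the amortized relative entropy of the initial pair divided by the extended amortized relative entropy of the target, whenever this ratio is defined. We also prove their conjecture on sequential transformations of classical–quantum channel boxes.

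## I. Introduction

The resource theory of asymmetric distinguishability [1–3] concerns *boxes*, which are ordered pairs of states or of channels. A transformation acts on a box without knowing which of its two elements is present. It may reproduce the first element of the target approximately, but it must reproduce the second exactly. For states, the theory is reversible and all rates are ratios of relative entropies [2, 3].

For a channel box $(\mathcal N,\mathcal M)$, Wang and Wilde proved that the sequential distillation rate is the amortized channel relative entropy $D^{\mathcal A}(\mathcal N\Vert\mathcal M)$ of [4]; see [1, Theorem 6]. This solves the sequential transformation problem when the target is the standard box. For general targets they left the problem open, along with the opposite task of creating a channel box from the standard one with small error.

Distillation is now well understood. Fang, Fawzi, Renner, and Sutter showed that parallel protocols attain the same rate [5], and four concurrent works established the strong converse [6–9].

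Less is known about the cost. In the parallel setting it is the smooth channel max-relative entropy, whose asymptotics were also asked about in [11]. The cost rate equals $D^{\mathcal A}$ for environment-seizable boxes [1]. In the parallel setting, this also holds for classical–quantum boxes [1] and when $\mathcal M$ is a replacer channel (combine [10, Theorem 4] with [7, Corollary 6]). Smoothing over trace-nonincreasing maps always gives $D^{\mathcal A}$ [7]. However, the operational task requires trace preservation, and Gour found qutrit boxes whose cost is strictly larger than $D^{\mathcal A}$ [10]. To our knowledge, it has remained unknown what the cost is in general, whether it depends on the error, and whether sequential simulation costs more than parallel simulation.

This paper answers all three questions. The underlying observation is that an exactly trace-preserving simulator also works for certain channels with a larger input space than $\mathcal M$. It must therefore pay for the distinguishability that can be distilled with those additional inputs. We prove that it need not pay for anything else.

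## II. Summary of results

All systems are finite dimensional. Logarithms are natural, so that distinguishability is counted in nats.

1. We introduce the extended amortized channel relative entropy $D^{\mathrm{ext}}$ (Section III). Like $D^{\mathcal A}$, it involves one channel use and auxiliary systems of unrestricted finite dimension.

2. For every channel box and every error in $(0,1)$, the asymptotic parallel and sequential costs equal $D^{\mathrm{ext}}$ (Theorem 1).

3. In the time ordering of [1], the optimal and strong converse sequential rates from $(\mathcal N,\mathcal M)$ to $(\mathcal K,\mathcal L)$ equal $D^{\mathcal A}(\mathcal N\Vert\mathcal M)/D^{\mathrm{ext}}(\mathcal K\Vert\mathcal L)$, unless this ratio is $0/0$ or $\infty/\infty$ (Theorem 2). The same holds for parallel transformations if $D^{\mathrm{ext}}=D^{\mathcal A}$ for at least one of the two boxes (Corollary 1).

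4. We have $D^{\mathrm{ext}}=D^{\mathcal A}$ whenever the second channel is classical–quantum, is a replacer, or has a positive definite Choi operator (Corollary 2). This proves the conjecture in [1, Section VIII D].

5. For boxes with finite max-relative entropy, the cost is at most the Belavkin–Staszewski channel relative entropy, with equality under a commutation condition (Corollary 3).

## III. Channel boxes and the extended amortized relative entropy

### A. Operational quantities

We use the definitions of [1]. The standard box $(|0\rangle\langle0|,\pi_\lambda)$, where $\pi_\lambda=\lambda^{-1}|0\rangle\langle0|+(1-\lambda^{-1})|1\rangle\langle1|$, holds $\log\lambda$ nats. The symbol $\approx_\varepsilon$ means that the normalized trace distance, diamond distance, or strategy distance is at most $\varepsilon$, as appropriate. The strategy distance is the largest trace distance between final states that an adaptive co-strategy can produce.

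Let $\mathcal N$ and $\mathcal M$ be channels from $A$ to $B$. The parallel cost $D_c^\varepsilon(\mathcal N^{\otimes n},\mathcal M^{\otimes n})$ is the least $\log\lambda$ for which the standard box can be transformed into $(\widetilde{\mathcal N},\mathcal M^{\otimes n})$ with $\widetilde{\mathcal N}\approx_\varepsilon\mathcal N^{\otimes n}$. By [1, Theorem 2],

$$
D_c^\varepsilon(\mathcal N^{\otimes n},\mathcal M^{\otimes n})=\inf\{\log\lambda:\ \widetilde{\mathcal N}\approx_\varepsilon\mathcal N^{\otimes n},\ \widetilde{\mathcal N}\le\lambda\mathcal M^{\otimes n}\},\tag{1}
$$

where $\widetilde{\mathcal N}$ ranges over channels and $\le$ is the completely positive order.

The sequential cost $D_c^\varepsilon(\mathcal N^{(n)},\mathcal M^{(n)})$ is defined in the same way with $n$-round strategies, which deliver each output before receiving the next input. Since a sequential simulator can be used in parallel,

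$$
D_c^\varepsilon(\mathcal N^{\otimes n},\mathcal M^{\otimes n})\le D_c^\varepsilon(\mathcal N^{(n)},\mathcal M^{(n)}).\tag{2}
$$

We write $D_d^\varepsilon$ for the corresponding distillable distinguishabilities.

### B. Tight extensions

Let $r(\mathcal M)$ be the rank, as a linear map, of a complementary channel of $\mathcal M$. In terms of Kraus operators, $r(\mathcal M)=\dim\operatorname{span}\{M_i^\dagger M_j\}$.

**Definition 1.** A channel $\overline{\mathcal M}$ from $\bar A\supseteq A$ to $\bar B\supseteq B$ is a *tight extension* of $\mathcal M$ if it agrees with $\mathcal M$ on operators supported on $A$ and $r(\overline{\mathcal M})=r(\mathcal M)$. The *extended amortized channel relative entropy* is

$$
D^{\mathrm{ext}}(\mathcal N\Vert\mathcal M):=\sup_{\overline{\mathcal M}}\ \sup_{\rho_{RA},\,\sigma_{R\bar A}}\Big[D\big(\mathcal N(\rho_{RA})\,\Vert\,\overline{\mathcal M}(\sigma_{R\bar A})\big)-D(\rho_{RA}\Vert\sigma_{R\bar A})\Big].\tag{3}
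$$

The suprema are over tight extensions, reference systems $R$, and states with $D(\rho\Vert\sigma)<\infty$.

Only $\sigma$ may use the additional inputs. Restricting (3) to $\overline{\mathcal M}=\mathcal M$ gives the definition of $D^{\mathcal A}(\mathcal N\Vert\mathcal M)$, and so $D^{\mathrm{ext}}\ge D^{\mathcal A}\ge0$.

## IV. Approximate case: distinguishability cost

**Theorem 1.** *For every finite-dimensional channel box $(\mathcal N,\mathcal M)$ and every $\varepsilon\in(0,1)$,*

$$
\lim_{n\to\infty}\frac1nD_c^\varepsilon(\mathcal N^{\otimes n},\mathcal M^{\otimes n})=\lim_{n\to\infty}\frac1nD_c^\varepsilon(\mathcal N^{(n)},\mathcal M^{(n)})=D^{\mathrm{ext}}(\mathcal N\Vert\mathcal M).
$$

*This value is finite if and only if $D_{\max}(\mathcal N\Vert\mathcal M)<\infty$.*

By (2), it suffices to prove a parallel converse and sequential achievability. The known results that we use are stated as (F1)–(F6) in Appendix A.

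### A. Parallel converse

We combine the extension of a simulator with the input-smoothing idea behind the chain rule of [5].

**Proposition 1.** *For every $\varepsilon\in(0,1)$,*

$$
\liminf_{n\to\infty}\frac1nD_c^\varepsilon(\mathcal N^{\otimes n},\mathcal M^{\otimes n})\ge D^{\mathrm{ext}}(\mathcal N\Vert\mathcal M).
$$

**Proof.** Fix $\overline{\mathcal M},\rho,\sigma$ as in (3), and let $\bar V:\bar A\to\bar BE$ be a Stinespring isometry of $\overline{\mathcal M}$. Its restriction $V$ to $A$ is a Stinespring isometry of $\mathcal M$. The linear ranges of the two complementary channels are nested and have equal dimension. They are therefore the same space $S$.

Let $\widetilde{\mathcal N}$ and $\lambda$ be feasible in (1). By (F1), there is an operator $0\le Z\le\lambda\mathbb 1$ on $E^n$ with

$$
\widetilde{\mathcal N}=\operatorname{Tr}_{E^n}[Z\,V^{\otimes n}(\cdot)V^{\dagger\otimes n}].
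$$

Trace preservation means that $\operatorname{Tr}[(Z-\mathbb 1)\tau]=0$ for every $\tau\in S^{\otimes n}$. Consequently, $\mathcal N':=\operatorname{Tr}_{E^n}[Z\,\bar V^{\otimes n}(\cdot)\bar V^{\dagger\otimes n}]$ is also trace preserving. This channel extends $\widetilde{\mathcal N}$ and satisfies $\mathcal N'\le\lambda\overline{\mathcal M}^{\otimes n}$.

Fix $\delta>0$ with $\varepsilon+\delta<1$. For large $n$, (F2) provides a state $\rho'\approx_\delta\rho^{\otimes n}$ with $\rho'\le e^{n(D(\rho\Vert\sigma)+\delta)}\sigma^{\otimes n}$. Since $\rho$ is supported on $RA$,

$$
\mathcal N'(\rho')\approx_{\varepsilon+\delta}\mathcal N(\rho)^{\otimes n},\qquad
\mathcal N'(\rho')\le\lambda\, e^{n(D(\rho\Vert\sigma)+\delta)}\,\overline{\mathcal M}(\sigma)^{\otimes n}.
$$

It follows that

$$
\log\lambda\ge D_{\max}^{\varepsilon+\delta}\big(\mathcal N(\rho)^{\otimes n}\Vert\overline{\mathcal M}(\sigma)^{\otimes n}\big)-n\big(D(\rho\Vert\sigma)+\delta\big).
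$$

Divide by $n$, apply (F2), let $\delta\to0$, and take the suprema in (3). ∎

If $D_{\max}(\mathcal N\Vert\mathcal M)=\infty$, then taking $\rho=\sigma$ maximally entangled gives $D^{\mathrm{ext}}=\infty$, and Theorem 1 follows. Otherwise, Proposition 1 and (1) give $D^{\mathrm{ext}}\le D_{\max}<\infty$. We assume this case for the rest of the section and in Appendices B and C.

### B. Two sets of environment states

Fix a minimal Stinespring isometry $V:A\to BE$ of $\mathcal M$, with complementary channel $\mathcal M^c$. Write $\mathrm L(E)$ for the operators on $E$, and let $S\subseteq\mathrm L(E)$ be the linear range of $\mathcal M^c$. Define

$$
\Gamma:=\{\mathcal M^c(\rho):\rho\text{ is a state}\},\qquad
\Omega:=\{\omega\in S:\omega\text{ is a state}\}.
$$

Then $\Gamma\subseteq\Omega$. The accuracy of a simulator will be controlled by $\Gamma$, and its normalization by $\Omega$.

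By minimality, $\omega_0:=\mathcal M^c(\mathbb 1/|A|)$ is positive definite. Put $c_0:=\Vert\omega_0^{-1}\Vert_\infty^{1/2}$. The annihilator of $S$ under the trace pairing is

$$
\mathfrak Z:=\{Z\in\mathrm L(E):V^\dagger(\mathbb 1_B\otimes Z)V=0\}.
$$

By (F1), $\mathcal N=\operatorname{Tr}_E[X\,V(\cdot)V^\dagger]$ for some $X\ge0$ with $X-\mathbb 1\in\mathfrak Z$. Set $W:=X^{1/2}$.

For $\Sigma\in\{\Gamma,\Omega\}$, let $\Sigma_n$ be the set of states $\omega$ on $E^n$ with the following property. For every $j\le n$ and every $Q\ge0$ on $E^{j-1}$, the operator $\operatorname{Tr}_{E^{j-1}}[(Q\otimes\mathbb 1)\omega_{E^j}]$ is a nonnegative multiple of an element of $\Sigma$.

If a co-strategy interacts with $n$ copies of $V$, then the resulting state of $E^n$ belongs to $\Gamma_n$. Indeed, its marginal on $E^j$ arises by applying $\mathcal M^c$ to a state of $E^{j-1}A_j$. The set $\Omega_n$ consists exactly of the states that annihilate

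$$
\mathfrak Z_n:=\sum_{j=1}^n\mathrm L(E^{j-1})\otimes\mathfrak Z\otimes\mathbb 1^{\otimes(n-j)}.
$$

For operators on $E^n$, write

$$
\langle Y,Y'\rangle_\omega:=\operatorname{Tr}[\omega Y^\dagger Y'],\qquad
\Vert Y\Vert_\omega:=\langle Y,Y\rangle_\omega^{1/2},\qquad
\Vert Y\Vert_\Sigma:=\max_{\omega\in\Sigma_n}\Vert Y\Vert_\omega.
$$

For operators on an initial segment of the systems, we use the corresponding marginal of $\omega$.

**Lemma 1.** *Let $\omega\in\Sigma_{j+m}$, let $Y,Y'\in\mathrm L(E^j)$, and let $U,U'\in\mathrm L(E^m)$.*

*(a) There is $\omega'\in\Sigma_m$, depending only on $\omega$ and $Y$, such that $\langle Y\otimes U,Y\otimes U'\rangle_\omega=\Vert Y\Vert_\omega^2\langle U,U'\rangle_{\omega'}$. In particular, $\Vert Y\otimes U\Vert_\omega\le\Vert Y\Vert_\omega\Vert U\Vert_\Sigma$.*

*(b) If $|\langle U,U'\rangle_{\omega'}-\mu|\le\beta$ for all $\omega'\in\Sigma_m$, then*

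$$
|\langle Y\otimes U,Y'\otimes U'\rangle_\omega-\mu\langle Y,Y'\rangle_\omega|\le2\beta\Vert Y\Vert_\omega\Vert Y'\Vert_\omega.
$$

*In particular, appending a factor $W$ to both operators preserves their inner product.*

**Proof.** The positive operator $\operatorname{Tr}_{E^j}[(Y^\dagger Y\otimes\mathbb 1)\omega]$ has trace $\Vert Y\Vert_\omega^2$. It is a multiple of an element of $\Sigma_m$, as one sees by applying the defining property of $\Sigma_{j+m}$ to $Y^\dagger Y\otimes Q$. This proves (a). By (a), the sesquilinear form in (b) has modulus at most $\beta\Vert Y\Vert_\omega^2$ when $Y'=Y$. Polarization gives (b). The last statement holds because $\operatorname{Tr}[\omega X]=1$ on $\Omega$. ∎

### C. Sequential achievability

The simulator is constructed from a matrix-valued function on the strip $\mathbb S:=\{z:0<\operatorname{Re}z<1\}$.

**Definition 2.** A holomorphic function $F:\mathbb S\to\mathrm L(E)$ is a *generator of slope* $a\ge0$ if, for some constant $c\ge1$,

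$$
\Vert F(z)\Vert_\Omega\le1,\qquad\Vert F(z)\Vert_\infty\le c^{1-\operatorname{Re}z}\qquad(z\in\mathbb S),\tag{4}
$$

$$
\limsup_{x\downarrow0}\frac{1-\operatorname{Re}\langle W,F(x)\rangle_\omega}{x}\le a\qquad(\omega\in\Gamma).\tag{5}
$$

**Proposition 2.** *There is a generator of slope $\frac12D^{\mathrm{ext}}(\mathcal N\Vert\mathcal M)$. If $\Gamma=\Omega$, there is one of slope $\frac12D^{\mathcal A}(\mathcal N\Vert\mathcal M)$.*

**Proposition 3.** *Suppose that a generator of slope $a$ exists. For all $\delta,\eta>0$ and all sufficiently large $n$, there is $Y\in\mathrm L(E^n)$ such that*

$$
\Vert Y\Vert_\Omega\le1,\qquad\Vert Y-W^{\otimes n}\Vert_\Gamma\le\eta,\qquad\Vert Y\Vert_\infty\le e^{n(a+\delta)}.
$$

These propositions are proved in Appendices B and C. Approximation of Stinespring operators is also central to [6, 7, 9, 10]. The additional property here is $\Vert Y\Vert_\Omega\le1$, which permits an exactly normalized and causal completion. The completion may be expensive, but we arrange to pay for it only once, in the manner of a stopped likelihood-ratio martingale.

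**Proposition 4.** *If a generator of slope $a$ exists, then for every $\varepsilon\in(0,1)$,*

$$
\limsup_{N\to\infty}\frac1ND_c^\varepsilon(\mathcal N^{(N)},\mathcal M^{(N)})\le2a.
$$

**Proof.** Call $Z\in\mathrm L(E^N)$ *admissible* if $Z\ge0$ and $Z-\mathbb 1\in\mathfrak Z_N$. Put

$$
\mathcal M_Z:=\operatorname{Tr}_{E^N}[Z\,V^{\otimes N}(\cdot)V^{\dagger\otimes N}].
$$

Compressing an admissible $Z$ by the last copy of $V$ gives $Z'\otimes\mathbb 1_{A_N}$, with $Z'$ admissible on $E^{N-1}$. Hence $\operatorname{Tr}_{B_N}\circ\,\mathcal M_Z=\mathcal M_{Z'}\otimes\operatorname{Tr}_{A_N}$. By induction and (F4), $\mathcal M_Z$ is an $N$-round strategy.

If $\lambda>\max\{1,\Vert Z\Vert_\infty\}$, then $\hat Z:=(\lambda\mathbb 1-Z)/(\lambda-1)$ is also admissible. As in [1], measure the standard box, and run $\mathcal M_Z$ on outcome $0$ and $\mathcal M_{\hat Z}$ on outcome $1$. This produces exactly the box $(\mathcal M_Z,\mathcal M^{(N)})$ from $\log\lambda$ nats.

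We now choose $Z$. Fix $\delta>0$ and an integer $l\ge1$, and write $N=ln+s$ with $0\le s<l$. For large $N$, take $Y\in\mathrm L(E^n)$ from Proposition 3 with $\eta=\varepsilon^2/(2l)$. Put $Q:=Y^\dagger Y$.

The semi-definite program $\max_{\omega\in\Omega_n}\operatorname{Tr}[\omega Q]$ has value at most one, and $\omega_0^{\otimes n}$ is strictly feasible. Its dual is therefore attained, which gives an admissible $Z_1\ge Q$. Since $\operatorname{Tr}[\omega_0^{\otimes n}Z_1]=1$, we have $\Vert Z_1\Vert_\infty\le c_0^{2n}$. Define recursively

$$
Z_{j+1}:=Q\otimes Z_j+(Z_1-Q)\otimes\mathbb 1.
$$

Each $Z_j$ is admissible, because $Z_{j+1}-\mathbb 1=Q\otimes(Z_j-\mathbb 1)+(Z_1-\mathbb 1)\otimes\mathbb 1$. By induction,

$$
Z_l\ge Q^{\otimes l},\qquad\Vert Z_l\Vert_\infty\le l\,c_0^{2n}e^{2ln(a+\delta)}.\tag{6}
$$

Take the admissible operator $Z:=Z_l\otimes X^{\otimes s}$, and put $Y':=Y^{\otimes l}\otimes W^{\otimes s}$. Lemma 1 and a telescoping sum give $\Vert Y'-W^{\otimes N}\Vert_\Gamma\le l\eta$.

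Let a purified co-strategy interact with $N$ copies of $V$. Call the final pure state $\varphi$, and let $\omega\in\Gamma_N$ be its marginal on $E^N$. With $\mathcal N^{(N)}$, the co-strategy produces $\operatorname{Tr}_{E^N}[W^{\otimes N}\varphi W^{\otimes N}]$. With $\mathcal M_Z$, it produces

$$
\operatorname{Tr}_{E^N}[Z\varphi]\ge\operatorname{Tr}_{E^N}[Y'\varphi Y'^\dagger].
$$

By Uhlmann's theorem and monotonicity of fidelity in the operator order, the root fidelity of the two outputs is at least $|\langle W^{\otimes N},Y'\rangle_\omega|\ge1-l\eta$. Their normalized trace distance is thus at most $\sqrt{2l\eta}=\varepsilon$.

By (6), the limsup in the statement is at most $2(a+\delta)+(2\log c_0)/l$. Let $\delta\to0$ and $l\to\infty$. ∎

Propositions 1, 2, and 4, together with (2), prove Theorem 1. They also give a second formula for the cost, in which the matrices have fixed size:

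$$
D^{\mathrm{ext}}(\mathcal N\Vert\mathcal M)=\min\{2a:\text{a generator of slope }a\text{ exists}\}.\tag{7}
$$

## V. General channel box transformation

### A. Sequential case

An $(n,m,\varepsilon)$ sequential protocol from $(\mathcal N,\mathcal M)$ to $(\mathcal K,\mathcal L)$ is a physical transformation $\Theta$ such that

$$
\Theta(\mathcal N^{(n)})\approx_\varepsilon\mathcal K^{(m)},\qquad\Theta(\mathcal M^{(n)})=\mathcal L^{(m)}.
$$

We use the time ordering of [1, Section VIII B]. The transformation receives the first target input and makes all $n$ calls to the initial box, adaptively. It then delivers the first output and carries out the remaining $m-1$ rounds using its quantum memory.

The optimal rate $R$ is the supremum of the ratios $m/n$ achievable with vanishing error. The strong converse rate $\widetilde R$ is the infimum of the ratios above which the error must tend to one.

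**Theorem 2.** *For finite-dimensional channel boxes and this time ordering,*

$$
R\big((\mathcal N,\mathcal M)\to(\mathcal K,\mathcal L)\big)=\widetilde R\big((\mathcal N,\mathcal M)\to(\mathcal K,\mathcal L)\big)=\frac{D^{\mathcal A}(\mathcal N\Vert\mathcal M)}{D^{\mathrm{ext}}(\mathcal K\Vert\mathcal L)},\tag{8}
$$

*provided that the ratio is not $0/0$ or $\infty/\infty$.*

**Proof.** Let $m/n\to q\in(0,\infty)$, and fix $\varepsilon\in(0,1)$.

Suppose that $qD^{\mathrm{ext}}(\mathcal K\Vert\mathcal L)<D^{\mathcal A}(\mathcal N\Vert\mathcal M)$, and choose $t$ strictly between these numbers. For large $n$, [1, Theorem 6] lets us distill $nt$ nats with error $\varepsilon/2$. Theorem 1 lets us convert them into $m$ rounds of the target with error $\varepsilon/2$. Both steps are exact for the second channel, and their composition has the required time ordering.

For the converse, we may assume that $D^{\mathcal A}(\mathcal N\Vert\mathcal M)<\infty$. Given an $(n,m,\varepsilon)$ protocol, fix its first input and discard its first output. Its memory is then in a state $\rho_n$ or $\sigma_n$, according to whether it called $\mathcal N$ or $\mathcal M$. The chain rule in (F3) and data processing give, for $\alpha>1$,

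$$
\widetilde D_\alpha(\rho_n\Vert\sigma_n)\le n\widetilde D^{\mathrm{reg}}_\alpha(\mathcal N\Vert\mathcal M).
$$

Fix $\delta>0$ with $\varepsilon+\delta<1$. By (F2), there is a state $\rho'\approx_\delta\rho_n$ with $\rho'\le\lambda\sigma_n$ and $\log\lambda\le n\widetilde D_\alpha^{\mathrm{reg}}(\mathcal N\Vert\mathcal M)+O(1)$.

When their inputs are supplied in parallel, the remaining rounds form a channel $\mathcal P$ with

$$
\mathcal P(\rho_n\otimes\cdot)\approx_\varepsilon\mathcal K^{\otimes(m-1)},\qquad\mathcal P(\sigma_n\otimes\cdot)=\mathcal L^{\otimes(m-1)}.
$$

Using $\mathcal P(\rho'\otimes\cdot)$ in (1), we obtain

$$
D_c^{\varepsilon+\delta}(\mathcal K^{\otimes(m-1)},\mathcal L^{\otimes(m-1)})\le n\widetilde D_\alpha^{\mathrm{reg}}(\mathcal N\Vert\mathcal M)+O(1).
$$

If such protocols exist for infinitely many $n$, then Theorem 1 gives $qD^{\mathrm{ext}}(\mathcal K\Vert\mathcal L)\le\widetilde D_\alpha^{\mathrm{reg}}(\mathcal N\Vert\mathcal M)$. Now let $\alpha\downarrow1$ and use (F3). ∎

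For the standard target box, (8) reduces to [1, Theorem 6] and its strong converse. The time ordering matters for other targets. For example, (8) gives a rate below one for converting one of Gour's boxes to itself.

### B. Parallel case

Call a box *reversible* if its values of $D^{\mathrm{ext}}$ and $D^{\mathcal A}$ agree.

**Corollary 1.** *Suppose that the ratio in (8) is defined and at least one of the two boxes is reversible. Then the optimal and strong converse parallel transformation rates also equal this ratio.*

**Proof.** Parallel distillation attains $D^{\mathcal A}$ by (F3), so achievability follows as before.

Suppose that a superchannel performs an $(n,m,\varepsilon)$ transformation, and let $0<\delta<1-\varepsilon$. Preceding it by dilution, or following it by distillation, gives

$$
D_c^{\varepsilon+\delta}(\mathcal K^{\otimes m},\mathcal L^{\otimes m})\le D_c^{\delta}(\mathcal N^{\otimes n},\mathcal M^{\otimes n}),
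$$

$$
D_d^{\delta}(\mathcal K^{\otimes m},\mathcal L^{\otimes m})\le D_d^{\varepsilon+\delta}(\mathcal N^{\otimes n},\mathcal M^{\otimes n}).
$$

If the initial box is reversible, apply Theorem 1 to the first inequality. If the target is reversible, apply (F3) to the second. ∎

## VI. Special classes of channel boxes

### A. Reversible boxes

**Corollary 2.** *Suppose that $\mathcal M$ satisfies $\Gamma=\Omega$. Then $D^{\mathrm{ext}}(\mathcal N\Vert\mathcal M)=D^{\mathcal A}(\mathcal N\Vert\mathcal M)$ for every $\mathcal N$. The hypothesis holds if $\mathcal M$ has a positive definite Choi operator, is a replacer channel, or is classical–quantum.*

**Proof.** If $D_{\max}(\mathcal N\Vert\mathcal M)=\infty$, both quantities are infinite. Otherwise, use Proposition 2 and (7).

Every $\omega\in\Omega$ equals $\mathcal M^c(\tau)$ for a Hermitian $\tau$ of unit trace. Positivity of $\omega$ means that $\operatorname{Tr}[G\tau G^\dagger]\ge0$ for every $G$ in the span of the Kraus operators of $\mathcal M$.

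In the first two cases, this span contains a nonzero operator $|b\rangle\langle v|$ for every unit vector $v\in A$. Hence $\tau\ge0$. In the classical–quantum case, it contains such an operator for each input basis vector. Hence the diagonal of $\tau$ is nonnegative, and $\mathcal M^c(\tau)$ depends only on that diagonal. In each case $\omega\in\Gamma$. ∎

For classical–quantum channels with outputs $\rho^x$ and $\sigma^x$, it is known that $D^{\mathcal A}=\max_xD(\rho^x\Vert\sigma^x)$ [4]. This is therefore the sequential cost, and Theorem 2 gives the transformation rate conjectured in [1, Section VIII D].

For a replacer $\mathcal M$, it is known that $D^{\mathcal A}$ equals the channel relative entropy $D(\mathcal N\Vert\mathcal M)$ [4, 12]. Thus the dilution rate suggested in the conclusion of [1] holds in the sequential setting as well.

### B. The Belavkin–Staszewski relative entropy

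Suppose that $D_{\max}(\mathcal N\Vert\mathcal M)<\infty$. In the notation of Section IV B, the Belavkin–Staszewski channel relative entropy [13] is

$$
\widehat D(\mathcal N\Vert\mathcal M)=\max_{\omega\in\Gamma}\operatorname{Tr}[\omega X\log X].
$$

Its counterpart for states was recently shown to be a dilution rate under a stricter error criterion [14]. For the following boxes, it is the rate under the usual criterion.

**Corollary 3.** *If $D_{\max}(\mathcal N\Vert\mathcal M)<\infty$, then $D^{\mathrm{ext}}(\mathcal N\Vert\mathcal M)\le\widehat D(\mathcal N\Vert\mathcal M)$. Equality holds if $X$ commutes with every element of $\mathfrak Z$, and in particular if $\dim\mathfrak Z\le1$.*

**Proof.** Take $F(z)=X^{(1-z)/2}$, defined to be zero on $\ker X$. It satisfies (4) by Jensen's inequality, and it satisfies (5) with $a=\widehat D/2$ by differentiation. The upper bound follows from (7).

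Now assume the commutation condition, and let $F$ be any generator of slope $a$. Fix $\omega\in\Gamma$ and $\gamma>0$. Let $X_\gamma$ be $X$ with its zero eigenvalues replaced by $\gamma$, and define the bounded holomorphic function

$$
g(z):=\operatorname{Tr}[X_\gamma^{z/2}\omega WF(z)].
$$

The unitary $U_t:=X_\gamma^{it/2}$ commutes with $\mathfrak Z$, so $\omega_t:=U_t\omega U_t^\dagger$ belongs to $\Omega$. By the Cauchy–Schwarz inequality,

$$
|g(x+it)|\le\Vert F(x+it)X_\gamma^{x/2}\Vert_{\omega_t}.
$$

By (4), the right side is at most $1+o(1)$ as $x\downarrow0$, and at most $\sqrt{1+\gamma}+o(1)$ as $x\uparrow1$, uniformly in $t$. The three-lines theorem gives $|g(x)|\le(1+\gamma)^{x/2}$.

Since $F(x)\to W$ as $x\downarrow0$ (Lemma 3 below),

$$
g(x)=\langle W,F(x)\rangle_\omega+\tfrac x2\operatorname{Tr}[\omega X\log X]+o(x).
$$

Together with (5), this gives $\operatorname{Tr}[\omega X\log X]\le2a+\log(1+\gamma)$. Let $\gamma\to0$, maximize over $\omega$, and apply (7). The last assertion follows from $X-\mathbb 1\in\mathfrak Z$. ∎

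As an example, let $U$ and $U'$ be isometries for which $\mathbb 1$, $U^\dagger U'$, and $U'^\dagger U$ are linearly independent. For $t\in(0,1)$, put

$$
\mathcal N=U(\cdot)U^\dagger,\qquad\mathcal M=t\,\mathcal N+(1-t)\,U'(\cdot)U'^\dagger.
$$

Then $\dim\mathfrak Z=1$ and $X=t^{-1}|0\rangle\langle0|$. Both costs equal $\log(1/t)$ for every $\varepsilon\in(0,1)$, however close $U'$ is to $U$. This agrees with the value computed by Gour for his qutrit family [10].

## VII. Conclusion

We determined the asymptotic distinguishability cost of every finite-dimensional channel box. It does not depend on the error in $(0,1)$, and it is the same for parallel and sequential simulation. This extends the distillation theorem of [1] to general targets in the sequential model of that paper.

Several questions remain. We have not determined the parallel rate between two boxes that are both irreversible. Nor have we determined the rate when calls to the initial box may be interleaved with the target rounds. It would also be useful to know the error exponents for dilution, and whether (7) leads to an efficient algorithm.

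## Appendix A: Background

We use the following known results. Fact (F3) is needed only in Section V.

**(F1) Radon–Nikodym theorem** [15]. Let $V$ be a Stinespring isometry of $\mathcal M$. Every completely positive map $\mathcal N\le\lambda\mathcal M$ equals $\operatorname{Tr}_E[Z\,V(\cdot)V^\dagger]$ for some $0\le Z\le\lambda\mathbb 1_E$.

**(F2) Smooth max-relative entropy** [2, 16]. Let $D_{\max}^\varepsilon(\rho\Vert\sigma)$ be the least $\log\lambda$ for which some state $\rho'\approx_\varepsilon\rho$ satisfies $\rho'\le\lambda\sigma$. For $\varepsilon\in(0,1)$,

$$
\lim_{n\to\infty}\tfrac1nD_{\max}^\varepsilon(\rho^{\otimes n}\Vert\sigma^{\otimes n})=D(\rho\Vert\sigma).
$$

For $\alpha>1$, the sandwiched Rényi relative entropy satisfies

$$
D_{\max}^\varepsilon(\rho\Vert\sigma)\le\widetilde D_\alpha(\rho\Vert\sigma)+\frac{1}{\alpha-1}\log\frac1{\varepsilon^2}+\log\frac1{1-\varepsilon^2}.
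$$

**(F3) Channel discrimination.** Put $\widetilde D_\alpha^{\mathrm{reg}}(\mathcal N\Vert\mathcal M):=\lim_n\frac1n\widetilde D_\alpha(\mathcal N^{\otimes n}\Vert\mathcal M^{\otimes n})$. For $\alpha>1$ and all states $\rho,\sigma$ on $RA$, the chain rule of [17] states that

$$
\widetilde D_\alpha(\mathcal N(\rho)\Vert\mathcal M(\sigma))\le\widetilde D_\alpha(\rho\Vert\sigma)+\widetilde D_\alpha^{\mathrm{reg}}(\mathcal N\Vert\mathcal M).
$$

By [7, Theorem 1 and Section 3.1] (see also [6, 8, 9]), together with [1, 5], for every $\varepsilon\in(0,1)$,

$$
\lim_{\alpha\downarrow1}\widetilde D_\alpha^{\mathrm{reg}}(\mathcal N\Vert\mathcal M)=\lim_{n\to\infty}\tfrac1nD_d^\varepsilon(\mathcal N^{\otimes n},\mathcal M^{\otimes n})=D^{\mathcal A}(\mathcal N\Vert\mathcal M).
$$

**(F4) Strategies** [18, 19]. Let $\mathcal C_j$ be completely positive maps from $A^j$ to $B^j$, with $\mathcal C_0=1$ and $\operatorname{Tr}_{B_j}\circ\,\mathcal C_j=\mathcal C_{j-1}\otimes\operatorname{Tr}_{A_j}$ for $1\le j\le n$. Then $\mathcal C_n$ is realized by an $n$-round strategy.

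**(F5) Calderón's duality theorem** [20, Section 4.5]. Given two norms $\Vert\cdot\Vert_{(0)}$ and $\Vert\cdot\Vert_{(1)}$ on a finite-dimensional complex space and $\theta\in(0,1)$, define

$$
\Vert Y\Vert_\theta:=\inf_{F(\theta)=Y}\ \max_{j=0,1}\ \sup_{t\in\mathbb R}\Vert F(j+it)\Vert_{(j)}.
$$

Here $F$ is bounded and continuous on the closed strip and holomorphic on $\mathbb S$. The dual norm $\Vert\cdot\Vert_\theta^*$ is given by the same construction applied to the two dual norms.

**(F6) Julia–Carathéodory theorem** [21, Chapter 4], transferred from the disc to the strip. Let $f$ be holomorphic on $\mathbb S$, with $|f|\le1$ and $\limsup_{x\downarrow0}(1-\operatorname{Re}f(x))/x\le a<\infty$. Then there is a real number $h\in[0,a]$ such that $(1-f(z))/z\to h$ as $z\to0$ along any ray in the open right half-plane.

## Appendix B: Existence of a generator

In this appendix we prove Proposition 2. Complex interpolation is an established tool for quantum Rényi divergences [22]. Here we interpolate on $\mathrm L(E)$ between $\Vert\cdot\Vert_\Omega$ at $\theta=0$ and $\Vert\cdot\Vert_\infty$ at $\theta=1$. These norms satisfy

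$$
\Vert Y\Vert_\Omega\le\Vert Y\Vert_\infty\le c_0\Vert Y\Vert_\Omega.\tag{9}
$$

Let $a:=\frac12D^{\mathrm{ext}}(\mathcal N\Vert\mathcal M)$. If $\Gamma=\Omega$, let $a:=\frac12D^{\mathcal A}(\mathcal N\Vert\mathcal M)$ instead. Write $\ell_\omega(Y):=\langle W,Y\rangle_\omega$.

**Lemma 2.** *For all $\omega\in\Gamma$ and $\theta\in(0,1)$, we have $\Vert\ell_\omega\Vert_\theta^*\ge e^{-\theta a}$.*

**Proof.** Suppose otherwise. Choose $a'>a$ and $\kappa>0$ such that $\Vert\ell_\omega\Vert_\theta^*<e^{-\theta a'-(1-\theta)\kappa}$.

*Step 1: a decomposition of $\ell_\omega^{\otimes n}$.* Apply (F5), and multiply the resulting function by $e^{(\kappa-a')(z-\theta)}$. This gives a bounded holomorphic family of functionals $\ell(z)$, continuous up to the boundary, with

$$
\ell(\theta)=\ell_\omega,\qquad\Vert\ell(it)\Vert_\Omega^*\le e^{-\kappa},\qquad\Vert\ell(1+it)\Vert_\infty^*\le e^{-a'}.
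$$

The Poisson formula expresses $\ell(\theta)^{\otimes n}$ as an average of the boundary values of $\ell(z)^{\otimes n}$. Call the contributions of the left and right boundaries $e^{-\kappa n}\ell'$ and $\ell''$. Since $\Vert\cdot\Vert_\infty^*$ is the trace norm, which is multiplicative,

$$
\ell_\omega^{\otimes n}=e^{-\kappa n}\ell'+\ell'',\qquad\Vert\ell''\Vert_\infty^*\le e^{-na'}.\tag{10}
$$

The unit ball of $\Vert\cdot\Vert_\Omega^*$ is the convex hull of the compact set of functionals that are bounded by $\Vert\cdot\Vert_{\omega'}$ for some $\omega'\in\Omega$. The convex hull of the $n$-fold products of such functionals is compact and contains zero. It therefore contains $\ell'$. Thus there is a finite convex combination

$$
\ell'=\sum_{y\ge1}p_y\bigotimes_{i=1}^n\ell_{y,i},\qquad|\ell_{y,i}(Y)|\le\Vert Y\Vert_{\omega_{y,i}},\qquad\omega_{y,i}\in\Omega.
$$

*Step 2: a tight extension.* Adjoin to $A$ an orthonormal basis vector $|x\rangle$ for each pair $x=(y,i)$. Extend $V$ by setting $\bar V|x\rangle:=|x\rangle|\varphi_x\rangle_{E'E}$, where $\varphi_x$ purifies $\omega_x$ and the new output space $\operatorname{span}\{|x\rangle\}\otimes E'$ is orthogonal to $B$. The resulting channel $\overline{\mathcal M}$ has the complementary channel

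$$
\tau\mapsto\mathcal M^c(\Pi_A\tau\Pi_A)+\sum_x\langle x|\tau|x\rangle\,\omega_x,
$$

where $\Pi_A$ projects onto $A$. Its range is $S$, so the extension is tight.

With $R\simeq A$, choose unit vectors $v_{y,i}\in R\otimes\bar A$ such that $\bar Vv_{y,i}$ purifies $\omega_{y,i}$. If $\Gamma=\Omega$, such vectors already exist in $R\otimes A$, and we take $\overline{\mathcal M}=\mathcal M$ instead. Choose also $u_0\in R\otimes A$ such that $Vu_0$ purifies $\omega$. Using one more reference register, define the orthogonal unit vectors

$$
u:=|0\rangle\otimes u_0^{\otimes n},\qquad v:=\sum_{y\ge1}\sqrt{p_y}\,|y\rangle\otimes\bigotimes_iv_{y,i}.
$$

Put $\varphi_u:=\bar V^{\otimes n}u$, $\varphi_v:=\bar V^{\otimes n}v$, and $\psi:=W^{\otimes n}\varphi_u$. For $Y$ acting on $E^n$, we have $\ell_\omega^{\otimes n}(Y)=\langle\psi|Y|\varphi_u\rangle$.

By the Riesz representation theorem, $\ell_{y,i}(Y)=\langle\chi_{y,i}|Y\bar V|v_{y,i}\rangle$ for vectors $\chi_{y,i}$ of norm at most one. Hence $\ell'(Y)=\langle\chi|Y|\varphi_v\rangle$, where $\chi:=\sum_y\sqrt{p_y}|y\rangle\otimes\bigotimes_i\chi_{y,i}$ has norm at most one.

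Let $s:=e^{-\kappa n/2}$. The extra register makes the cross terms vanish, and (10) becomes

$$
\langle\psi-s\chi|\,Y\,|\varphi_u+s\varphi_v\rangle=\ell''(Y).\tag{11}
$$

*Step 3: a test.* Let $\tau$ and $\tau'$ be the positive operators obtained from the vectors $\psi-s\chi$ and $\varphi_u+s\varphi_v$ by tracing out $E^n$. By (10), (11), and Uhlmann's theorem, $\Vert\sqrt\tau\sqrt{\tau'}\Vert_1\le e^{-na'}$.

Put $\mu:=e^{2na'}/n^2$, and let $\Lambda$ project onto the positive part of $\tau-\mu\tau'$. The Powers–Størmer inequality gives

$$
\operatorname{Tr}[(\mathbb 1-\Lambda)\tau]+\mu\operatorname{Tr}[\Lambda\tau']\le\sqrt\mu\,\operatorname{Tr}[\sqrt\tau\sqrt{\tau'}]\le1/n.\tag{12}
$$

Let $u':=(u+sv)/\sqrt{1+s^2}$, and let $u''$ be a unit vector in $\operatorname{span}\{u,v\}$ orthogonal to $u'$. Define

$$
\rho:=|u\rangle\langle u|,\qquad\sigma:=\frac{|u'\rangle\langle u'|+e^{-2na'}|u''\rangle\langle u''|}{1+e^{-2na'}}.
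$$

Then $D(\rho\Vert\sigma)\le2na's^2+\log2=O(1)$. Also $\Vert\tau-\mathcal N^{\otimes n}(\rho)\Vert_1\le2s+s^2$, so (12) yields

$$
\operatorname{Tr}[\Lambda\,\mathcal N^{\otimes n}(\rho)]\to1,\qquad\operatorname{Tr}[\Lambda\,\overline{\mathcal M}^{\otimes n}(\sigma)]\le(n+1)e^{-2na'}.
$$

Data processing under this test gives

$$
D\big(\mathcal N^{\otimes n}(\rho)\Vert\overline{\mathcal M}^{\otimes n}(\sigma)\big)-D(\rho\Vert\sigma)\ge2na'-o(n).
$$

On the other hand, apply the channels one at a time, counting all other systems as the reference. At each step, the first state has its channel input supported on $A$. Each step therefore increases the relative entropy by at most $2a$. For large $n$, this contradicts $a'>a$. ∎

**Proof of Proposition 2.** By Lemma 2 and the minimax theorem, there is $Y_\theta$ with $\Vert Y_\theta\Vert_\theta\le1$ and $\operatorname{Re}\ell_\omega(Y_\theta)\ge e^{-\theta a}$ for all $\omega\in\Gamma$. Choose a function $F_\theta$ as in (F5), with $F_\theta(\theta)=e^{-\theta^2}Y_\theta$ and both boundary norms at most one. By (9) and the three-lines theorem, $F_\theta$ satisfies (4) with $c=c_0$.

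For $\omega\in\Gamma$, the function $1-\operatorname{Re}\ell_\omega(F_\theta(z))$ is harmonic and nonnegative. The map $z\mapsto\tan(\pi z/2)$ takes $\mathbb S$ conformally onto the right half-plane. Harnack's inequality therefore gives, for $\theta\le x<1$,

$$
1-\operatorname{Re}\ell_\omega(F_\theta(x))\le\frac{\tan(\pi x/2)}{\tan(\pi\theta/2)}\big(1-e^{-\theta a-\theta^2}\big).
$$

By Montel's theorem, $F_\theta$ converges locally uniformly along a sequence $\theta\to0$. The limit $F$ satisfies (4) and

$$
1-\operatorname{Re}\ell_\omega(F(x))\le\frac{2a}{\pi}\tan\frac{\pi x}2.
$$

This implies (5). ∎

## Appendix C: From a generator to a simulator

In this appendix we prove Proposition 3. Throughout, $F$ is a generator of slope $a$, and limits $z\to0$ are taken along rays in the open right half-plane.

### 1. First-order behavior

**Lemma 3.** *We have $F(z)\to W$. There is $T\in\mathrm L(E)$ such that $h(\omega):=\langle W,T\rangle_\omega$ is real on $\Omega$ and belongs to $[0,a]$ on $\Gamma$. For each fixed $m$, uniformly in $\omega\in\Omega_m$,*

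$$
\langle W^{\otimes m},F(z)^{\otimes m}\rangle_\omega=1-mz\,\langle W^{\otimes m},T^{(m)}\rangle_\omega+o(|z|),\tag{13}
$$

*where $T^{(m)}:=\frac1m\sum_{j=1}^mW^{\otimes(j-1)}\otimes T\otimes W^{\otimes(m-j)}$.*

**Proof.** By (F6), for each $\omega\in\Gamma$ the quantity $\operatorname{Tr}[\omega W(W-F(z))]/z$ tends to a number $h(\omega)\in[0,a]$. In particular,

$$
\Vert F(z)-W\Vert_{\omega_0}^2\le2-2\operatorname{Re}\langle W,F(z)\rangle_{\omega_0}\to0,
$$

so $F(z)\to W$.

The real span of $\Gamma$ is the Hermitian part of $S$. The limit therefore defines a linear functional $h$ on $S$ that is real on $\Omega$. Functionals of the form $\tau\mapsto\operatorname{Tr}[\tau WY]$ constitute a closed subspace of the dual of $S$. Hence $h$ has this form, with some $Y=T$. By finite dimensionality,

$$
\sup_{\omega\in\Omega}|\langle W,F(z)-W+zT\rangle_\omega|=o(|z|).
$$

Now write

$$
F(z)^{\otimes m}-W^{\otimes m}=\sum_{j=1}^mF(z)^{\otimes(j-1)}\otimes(F(z)-W)\otimes W^{\otimes(m-j)}.
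$$

By Lemma 1(b), replacing $F(z)-W$ with $-zT$ changes each inner product with $W^{\otimes m}$ by $o(|z|)$. Replacing the remaining factors $F(z)$ with $W$ makes a further change of $o(|z|)$. This proves (13). ∎

### 2. Equalizing the slope

The slope $h(\omega)$ depends on the input. We next construct a correction that makes it almost constant on $\Gamma_m$, and that is almost nonnegative on all of $\Omega_m$. The proof is an energy-increment argument over scales, of the kind familiar from martingale convergence, with resolvents as the energy.

**Lemma 4.** *For every $\xi>0$, there are $m$ and $P\in\mathrm L(E^m)$ such that*

$$
\operatorname{dist}\big(\langle W^{\otimes m},P\rangle_\omega,\ [0,\infty)\big)\le\xi\qquad(\omega\in\Omega_m),\tag{14}
$$

$$
|\langle W^{\otimes m},T^{(m)}+P\rangle_\omega-a|\le\xi\qquad(\omega\in\Gamma_m).\tag{15}
$$

**Proof.** Let $b:=1+a+\Vert T\Vert_\Omega$. Choose a real polynomial $p(x)=\sum_{l=0}^dp_lx^l$, with $d\ge2$, that is within $\xi/2$ of $\max\{a-x,0\}$ on $[-b,b]$.

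Let $m:=d^{2N}$, where $N$ will be large. For $0\le s\le N$, partition $\{1,\ldots,m\}$ into $d^s$ intervals of equal length, called the intervals of level $s$. Choose $s$ uniformly from $\{0,\ldots,N-1\}$, and then choose an interval $I$ of level $s$ uniformly. Let $I_1<\cdots<I_d$ be the intervals of the next level contained in $I$.

Let $T_{I,l}\in\mathrm L(E^m)$ have the tensor factor $T^{(|I_j|)}$ on $I_j$ for each $j\le l$, and the factor $W$ at every other position. Define

$$
P:=\mathbb E\sum_{l=0}^dp_lT_{I,l}.
$$

Fix $\omega\in\Omega_m$. All estimates below are uniform in $\omega$.

*Step 1: a Hilbert space representation.* Let $\mathcal H$ be $\mathrm L(E^m)$ with the inner product $\langle\cdot,\cdot\rangle_\omega$, modulo null vectors. Let $\mathcal H_j$ be the subspace of vectors $Y\otimes W^{\otimes(m-j)}$, and let $\Pi_j$ be the projection onto it. These subspaces increase with $j$, and $\psi:=W^{\otimes m}$ is a unit vector in $\mathcal H_0$.

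Define $L_j$ to be zero on $\mathcal H_{j-1}^\perp$, and on $\mathcal H_{j-1}$ set

$$
L_j\big(Y\otimes W\otimes W^{\otimes(m-j)}\big):=Y\otimes T\otimes W^{\otimes(m-j)}.
$$

By Lemma 1, $L_j$ is well defined and $\Vert L_j\Vert\le b$.

Put $H_j:=\Pi_{j-1}L_j$. By Lemma 1(a), the expectation of $H_j$ in a unit vector of $\mathcal H_{j-1}$ equals $h(\omega')$ for some $\omega'\in\Omega$. Thus $H_j$ is Hermitian, with $\Vert H_j\Vert\le b$. If $\omega\in\Gamma_m$, then $\omega'\in\Gamma$, and so $0\le H_j\le a$.

For an interval $J$, let $L_J$ and $H_J$ be the averages of $L_j$ and $H_j$ over $j\in J$. The operators $L_j-H_j$ have their ranges in the mutually orthogonal spaces $\mathcal H_j\ominus\mathcal H_{j-1}$. Hence $\Vert L_J-H_J\Vert\le b/\sqrt{|J|}$. We have $T_{I,l}=L_{I_l}\cdots L_{I_1}\psi$, and every interval involved has length at least $d^N$. Therefore, as $N\to\infty$,

$$
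\langle W^{\otimes m},P\rangle_\omega=\mathbb E\sum_{l=0}^dp_l\langle\psi,H_{I_l}\cdots H_{I_1}\psi\rangle+o(1).\tag{16}
$$

*Step 2: neighboring scales almost agree.* For a continuous function $g$ on $[-b,b]$, define a seminorm $q(g)$ by

$$
q(g)^2:=\mathbb E\,\frac1d\sum_{j=1}^d\big\Vert(H_{I_j}-H_I)\,g(H_I)\psi\big\Vert^2.
$$

We claim that $q(g)\to0$ as $N\to\infty$.

First take $g(x)=1/(\lambda-x)$ with $\lambda>b$, and write $\Delta_j:=H_{I_j}-H_I$. The resolvent identity gives

$$
g(H_{I_j})=g(H_I)+g(H_I)\Delta_jg(H_I)+g(H_I)\Delta_j\,g(H_{I_j})\,\Delta_jg(H_I).
$$

The middle term averages to zero over $j$, and $g(H_{I_j})\ge1/(\lambda+b)$. Consequently,

$$
\frac{q(g)^2}{\lambda+b}\le\mathbb E\Big\langle\psi,\Big[\frac1d\sum_jg(H_{I_j})-g(H_I)\Big]\psi\Big\rangle\le\frac1{N(\lambda-b)}.
$$

The last inequality holds because the sum over levels telescopes.

The span of these resolvent functions is uniformly dense in $C[-b,b]$, since a measure that annihilates all of them has vanishing moments. Also, $q(g)\le2b\max|g|$ for every continuous $g$. The claim follows.

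*Step 3: conclusion.* We have the identity

$$
H_{I_l}\cdots H_{I_1}-H_I^l=\sum_{j=1}^lH_{I_l}\cdots H_{I_{j+1}}(H_{I_j}-H_I)H_I^{j-1}.
$$

Applying the claim to the monomials $x^{j-1}$ turns (16) into

$$
\langle W^{\otimes m},P\rangle_\omega=\mathbb E\langle\psi,p(H_I)\psi\rangle+o(1).
$$

Since $p\ge-\xi/2$ on $[-b,b]$, this gives (14) for large $N$. Moreover, $\langle W^{\otimes m},T^{(m)}\rangle_\omega=\mathbb E\langle\psi,H_I\psi\rangle$. If $\omega\in\Gamma_m$, the spectrum of $H_I$ lies in $[0,a]$, where $|x+p(x)-a|\le\xi/2$. This gives (15). ∎

### 3. Proof of Proposition 3

We average a holomorphic family against a kernel and then shift the contour, which is a standard device in interpolation theory. We use the Fejér kernel

$$
f(\zeta):=\frac2{\pi\delta}\Big(\frac{\sinh(\delta\zeta/2)}\zeta\Big)^2.
$$

It is entire, and it satisfies

$$
f(it)\ge0,\qquad\int_{\mathbb R}f(it)\,dt=1,\qquad|f(\zeta)|\le\frac{2e^{\delta|\operatorname{Re}\zeta|}}{\pi\delta|\zeta|^2}.
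$$

Fix $\gamma\in(0,1)$, and take $m$ and $P$ from Lemma 4 with $\xi=\gamma^2$. Put $w=w(\zeta):=\zeta/(1+\gamma\zeta)$. For $\operatorname{Re}\zeta>0$, we have $\operatorname{Re}w\ge0$ and $|w|\le1/\gamma$. For $n=mk$ and $0<\operatorname{Re}\zeta<n$, define

$$
G_k(\zeta):=F(\zeta/n)^{\otimes m}-\frac{w(\zeta)}kP,
$$

and set

$$
Y_k:=\int_{\mathbb R}f(it)\,e^{a(\gamma+it)}\,G_k(\gamma+it)^{\otimes k}\,dt.
$$

We estimate $Y_k$ as $k\to\infty$, with $\gamma$, $m$, and $P$ fixed.

*Operator norm.* The integrand is holomorphic in $\zeta=\gamma+it$, and for fixed $k$ it is $O(|\operatorname{Im}\zeta|^{-2})$ across the strip. We may therefore move the contour to $\operatorname{Re}\zeta=n-1$. On that line, (4) gives

$$
\Vert G_k(\zeta)\Vert_\infty^k\le\Big(c^{1/k}+\frac{\Vert P\Vert_\infty}{\gamma k}\Big)^k\le c\,e^{\Vert P\Vert_\infty/\gamma}.
$$

Integrating the bound on $|f|$, we obtain

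$$
\Vert Y_k\Vert_\infty\le O(1/n)\,e^{n(a+\delta)}.\tag{17}
$$

*The norm $\Vert\cdot\Vert_\Omega$.* Fix $\zeta=\gamma+it$. Expand the square of $\Vert G_k(\zeta)\Vert_\omega$, and use (4), (14), $\operatorname{Re}w\ge0$, and $F(\zeta/n)\to W$. This gives

$$
\Vert G_k(\zeta)\Vert_\Omega^2\le1+\frac{2\gamma+o(1)}k.
$$

Hence $\limsup_k\Vert G_k(\zeta)\Vert_\Omega^k\le e^\gamma$. We also have $\Vert G_k(\zeta)\Vert_\Omega^k\le e^{\Vert P\Vert_\infty/\gamma}$ for all $k$ and $t$. Lemma 1(a) and the reverse Fatou lemma now yield

$$
\limsup_{k\to\infty}\Vert Y_k\Vert_\Omega\le e^{(a+1)\gamma}.\tag{18}
$$

*Overlap with $W^{\otimes n}$.* Again fix $\zeta=\gamma+it$. For $\omega\in\Gamma_m$, write $h_m:=\langle W^{\otimes m},T^{(m)}\rangle_\omega\in[0,a]$ and $p_m:=\langle W^{\otimes m},P\rangle_\omega$. By (13),

$$
\langle W^{\otimes m},G_k(\zeta)\rangle_\omega=1-\frac{\zeta h_m+wp_m}k+o(1/k).
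$$

Furthermore,

$$
\zeta h_m+wp_m-\zeta a=(\zeta-w)(h_m-a)+w(h_m+p_m-a).
$$

By (15), this has modulus at most $\beta(t):=a|\zeta-w|+\gamma$. Thus, uniformly over $\Gamma_m$,

$$
\big|\langle W^{\otimes m},G_k(\zeta)\rangle_\omega-e^{-a\zeta/k}\big|\le\frac{\beta(t)+o(1)}k.
$$

Apply Lemma 1(b) to the $k$ blocks in succession. Each partial product $G_k(\zeta)^{\otimes j}$ has $\Vert\cdot\Vert_\Omega$ norm at most $e^\gamma+o(1)$, and $|e^{-a\zeta/k}|\le1$. Summing the errors, and also using the trivial bound $e^\gamma+1$, we find

$$
\limsup_{k\to\infty}\sup_{\omega\in\Gamma_n}\big|\langle W^{\otimes n},G_k(\zeta)^{\otimes k}\rangle_\omega-e^{-a\zeta}\big|\le2e^\gamma\min\{\beta(t),1\}.
$$

Another application of the reverse Fatou lemma gives

$$
\limsup_{k\to\infty}\sup_{\omega\in\Gamma_n}|\langle W^{\otimes n},Y_k\rangle_\omega-1|\le2e^{(a+1)\gamma}\int_{\mathbb R}f(it)\min\{\beta(t),1\}\,dt.\tag{19}
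$$

Since $\beta(t)\le a\gamma(1+t^2)+\gamma$, the right side of (19) tends to zero as $\gamma\to0$, by dominated convergence.

*Normalization.* Set $Y:=e^{-(a+2)\gamma}Y_k$. For large $k$, (18) gives $\Vert Y\Vert_\Omega\le1$. Then, for every $\omega\in\Gamma_n$,

$$
\Vert Y-W^{\otimes n}\Vert_\omega^2\le2-2\operatorname{Re}\langle W^{\otimes n},Y\rangle_\omega.
$$

By (19), this is at most $\eta^2$ if we first choose $\gamma$ small and then take $k$ sufficiently large.

For lengths that are not multiples of $m$, append fewer than $m$ factors $W$. By Lemma 1, the first two bounds in Proposition 3 are preserved. The operator norm changes by a bounded factor, which the $O(1/n)$ in (17) absorbs. This completes the proof. ∎
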